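# An exact and dimension-free bridge between discrete and continuous state spaces: Sharp rates for the time-reversed Ehrenfest process

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models generate data by reversing a noising process, which may be a jump process on a lattice or a diffusion in Euclidean space. Winkler, Richter and Opper related the two settings by expanding the jump moments of the time-reversed Ehrenfest process on $S+1$ states, in one dimension and with a remainder of order $S^{-1/2}$. We first replace their expansion by identities without remainder, valid for every $S$, every dimension $d$ and every data distribution. We then compare the reversed drift with that of the Ornstein–Uhlenbeck process. For data in $[-1,1]^d$ and stopping time $\varepsilon$, the time-integrated squared error is at most of order $d/(S\varepsilon)^2$ on horizons up to $\varepsilon^{-2}$. For general data only the second moment enters the bound. The same rate controls the Kullback–Leibler error of the Ehrenfest sampler driven by the continuous score. Matching lower bounds show that the rates are optimal and that the worst-case threshold for this transfer is $S\varepsilon\asymp\sqrt d$.

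## 1 Introduction

A diffusion model corrupts data with a Markov process and learns to run that process backwards. In continuous space the usual choice is the Ornstein–Uhlenbeck (OU) process, whose reversal is determined by the score function (Anderson, 1982; Song et al., 2021). In discrete space one uses a Markov jump process, whose reversal is determined by ratios of probabilities (Campbell et al., 2022). Training is expensive, so it is useful to know when a model from one setting can be used in the other.

Winkler et al. (2024) studied this question for the Ehrenfest process, a birth-death process on $S+1$ states that approaches the OU process as $S\to\infty$. Their main result, Proposition 3.4, expands the first two jump moments of the time-reversal in dimension one. From it they argue heuristically that the reversed drift approaches the reversed OU drift, and they propose to insert a pretrained continuous score into the jump rates.

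This leaves open how large $S$ must be in high dimension. Both reversed drifts are posterior expectations. The two posteriors differ by a product of $d$ likelihood ratios and can become nearly singular as $d$ grows. We show that the drifts nevertheless stay close on average over time, and we determine the order of the error. We prove the following.

- **Exact jump moments.** The reversed drift equals $x+2\varphi^*$, where $\varphi^*$ minimizes the Gaussian denoising loss on Ehrenfest samples. There is no remainder (Theorem 3.1).
- **A dimension-free comparison with the OU score.** For data in $[-1,1]^d$, the integrated squared drift error per coordinate is $O((S\varepsilon)^{-2})$, however large $d$ is. Theorem 3.3, our main result, covers every data distribution on the lattice.
- **A guarantee for transfer learning.** The sampler of Winkler et al., with clamped rates, satisfies the same bound in Kullback–Leibler (KL) divergence, up to score and initialization errors (Theorem 4.1).
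- **Optimality.** The rates are attained, and the drift bound has no dimension-free version at a fixed time (Propositions 5.1–5.3).

Section 2 provides two comparison tools for general jump processes. Section 3 treats the jump moments of the Ehrenfest process, Section 4 treats sampling, and Section 5 gives the lower bounds. All proofs are in Appendix A.

### 1.1 Related work

Diffusion limits of birth-death processes are classical (Stone, 1963). Santos et al. (2023) compared the time-reversals formally, and Winkler et al. (2024) is the work closest to ours. Chandra et al. (2025) prove convergence of the paths and of the evidence lower bound to their Gaussian counterparts for general alphabets. Their result is a limit theorem without a rate. Convergence in law of exactly reversed paths follows from such functional limit theorems by reversing the paths, and we do not claim it as new. Our concern is the reversed coefficients and the samplers built from them.

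Error bounds for discrete diffusion models include those of Chen and Ying (2024), Ren et al. (2024), Conforti et al. (2025) and Dmitriev et al. (2026). They take the accuracy of the discrete score as an input, and so do not say whether a continuous score is accurate enough. We are not aware of an earlier non-asymptotic bound for that question.

Discrete versions of Tweedie's formula (Efron, 2011) are known for bit flips (Pham et al., 2025; Bach and Saremi, 2025) and for binomial and Poisson noise (Shenfeld et al., 2026a,b). We obtain Theorem 3.1 by summing the known one-bit formula over the spins of the Ehrenfest process.

Several other ideas are borrowed. Verdú (2010) related relative entropy to integrated estimation error for a mismatched prior in a Gaussian channel. Here the channel is mismatched, and we control the resulting residual with the entropy inequality, as in the method of Yau (1991). The freedom to change rates without changing marginals is used by Campbell et al. (2022, 2024). Lemma A.1 is a uniform version of the local Edgeworth expansion (Petrov, 1975). Proposition 5.3 adapts the random coding argument for mismatched decoding (Merhav et al., 1994).

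### 1.2 Notation

The forward process is $X_t$, with $X_0\sim p_{\rm data}$, marginals $p_t$ and transition probabilities $p_{t|0}$. At a given time $t$, the symbol $\mathbb E$ denotes expectation over $(x,a)$ distributed as $(X_t,X_0)$. The rate of a jump from $x$ to $y$ is $r(y|x)$. Constants $c,C,C_0>0$, and those implied by $O(\cdot)$, are universal unless we say otherwise. We write $\Phi(u,v)=u\log(u/v)-u+v$. Since $\Phi(u,v)=\int_v^u(u-s)s^{-1}\mathrm ds$,

$$
\frac{(u-v)^2}{2\max(u,v)}\le\Phi(u,v)\le\frac{(u-v)^2}{v}.\tag{1}
$$

## 2 Time-reversed Markov jump processes

Let $\Omega$ be finite and let $r$ be irreducible, time-independent rates on $\Omega$. Assume that $r(y|x)>0$ exactly when $r(x|y)>0$, and write $x\sim y$ in that case. The coordinates of $X_t\in\Omega^d$ evolve independently with these rates, from an arbitrary joint law $p_{\rm data}$. On $\Omega^d$, the relation $x\sim y$ means that $x$ and $y$ differ in a single coordinate $i$ and that $x_i\sim y_i$. The backward rates are (Campbell et al., 2022)

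$$
\overleftarrow r_t(y|x)=r(x|y)\frac{p_t(y)}{p_t(x)}=r(x|y)\,\mathbb E\left[\frac{p_{t|0}(y_i|a_i)}{p_{t|0}(x_i|a_i)}\,\middle|\,x\right].\tag{2}
$$

### 2.1 Backward rates from a surrogate posterior

Suppose that we replace the one-dimensional kernel $p_{t|0}$ by a positive function $g_t(x|a)$, continuously differentiable in $t$ and not necessarily normalized. Put

$$
q_t(x)=\sum_a p_{\rm data}(a)\prod_i g_t(x_i|a_i),\qquad H(t)=\sum_xp_t(x)\log\frac{p_t(x)}{q_t(x)} .
$$

Let $\widetilde{\mathbb E}$ denote expectation when $x\sim p_t$ and $a$ is drawn from the surrogate posterior $p_{\rm data}(a)\prod_ig_t(x_i|a_i)/q_t(x)$. With $\ell(x,y,a)=\log\big(g_t(y|a)/g_t(x|a)\big)$, define the truncated surrogate rates

$$
\check r_t(y|x)=r(x|y)\,\widetilde{\mathbb E}\big[e^{\ell(x_i,y_i,a_i)\wedge1}\,\big|\,x\big].\tag{3}
$$

The next result bounds their score entropy (Lou et al., 2024) by a derivative and a sum of one-dimensional residuals.

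**Proposition 2.1 (Entropy dissipation).** *For $t>0$,*

$$
\mathcal I(t):=\sum_xp_t(x)\sum_{y\sim x}\Phi\big(\overleftarrow r_t(y|x),\check r_t(y|x)\big)\le-H'(t)+\widetilde{\mathbb E}\sum_{i=1}^dR(x_i,a_i),
$$

*where, for $x,a\in\Omega$ and with $\ell=\ell(x,y,a)$,*

$$
R(x,a)=\sum_{y\sim x}\Big[r(x|y)e^{\ell\wedge1}-r(y|x)+r(y|x)(-\ell-1)_+\Big]-\partial_t\log g_t(x|a).
$$

*Proof.* See Appendix A.1.

**Remark 2.2 (Role of the truncation).** For Gaussian $g_t$, the untruncated residual grows exponentially in the noise variable. The truncation reduces this to quadratic growth, which a bound on $H(t)$ can control.

### 2.2 Rates with the same net flux

The marginals of a jump process depend only on the net flux across each edge. A sampler can therefore be compared with any rates that carry the correct net flux.

**Lemma 2.3.** *Let $\widetilde r_t$ and $\widehat r_t$ be bounded measurable rates between neighbors for $t\in[\varepsilon,T]$, where $\varepsilon>0$ and $\widehat r_t>0$. Assume that, for all $x\sim y$,*

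$$
p_t(x)\widetilde r_t(y|x)-p_t(y)\widetilde r_t(x|y)=p_t(y)r(x|y)-p_t(x)r(y|x).\tag{4}
$$

*Let $\widehat p_t$ be the marginals of the process run backwards from $\widehat p_T>0$ with rates $\widehat r_t$. Then*

$$
\mathrm{KL}(p_\varepsilon|\widehat p_\varepsilon)\le\mathrm{KL}(p_T|\widehat p_T)+\int_\varepsilon^T\sum_xp_t(x)\sum_{y\sim x}\Phi\big(\widetilde r_t(y|x),\widehat r_t(y|x)\big)\,\mathrm dt .
$$

*Proof.* See Appendix A.1.

## 3 The Ehrenfest process

From now on $\delta=2/\sqrt S$ and $\Omega=\{-\sqrt S,-\sqrt S+\delta,\dots,\sqrt S\}$. Each coordinate is a scaled Ehrenfest process, with rates

$$
r(x\pm\delta|x)=\frac{\sqrt S}{4}\big(\sqrt S\mp x\big).
$$

Equivalently, each coordinate is $S^{-1/2}$ times a sum of $S$ spins in $\{-1,1\}$ that flip independently at rate $1/2$. We abbreviate

$$
\rho=e^{-t},\qquad\sigma^2=1-\rho^2,\qquad\theta=\frac{1-\rho}2,\qquad h=\frac\delta\sigma .
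$$

Thus $h$ is the lattice spacing in units of the noise.

Let $p_t^{\rm OU}$ be the density of the OU process $\mathrm dY_t=-Y_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$, started from the same $p_{\rm data}$. Its time-reversal has squared diffusion coefficient $2$ and drift

$$
\overleftarrow b^{\rm OU}(x,t)=x+2\nabla\log p_t^{\rm OU}(x).
$$

The discrete counterparts are the jump moments

$$
\overleftarrow b_i(x,t)=\sum_{y\sim x}(y_i-x_i)\overleftarrow r_t(y|x),\qquad\overleftarrow D_i(x,t)=\sum_{y\sim x}(y_i-x_i)^2\,\overleftarrow r_t(y|x).
$$

Mixed second moments vanish, because each jump changes only one coordinate.

### 3.1 Jump moments at a finite state space size

The loss $\mathcal L_{\rm OU}$ of Winkler et al. (2024) is the time average of $\mathbb E|\varphi(x,t)-(\rho a-x)/\sigma^2|^2$. It was introduced as an approximation. Its minimizer is

$$
\varphi^*(x,t)=\frac{\rho\,\mathbb E[a|x]-x}{\sigma^2},
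$$

and this function gives the reversed drift exactly.

**Theorem 3.1 (Exact jump moments).** *For all $S,d\ge1$, all $p_{\rm data}$ on $\Omega^d$, all $t>0$ and all $x\in\Omega^d$,*

$$
\overleftarrow b(x,t)=x+2\varphi^*(x,t),\tag{5}
$$

$$
\overleftarrow D_i(x,t)=2+2\rho h^2\,\mathbb E[N_i-S\theta\,|\,X_t=x].\tag{6}
$$

*Here $N_i\sim\mathrm{Bin}(S,\theta)$ is the number of spins in coordinate $i$ that differ at time $t$ from their initial value.*

*Proof.* See Appendix A.2.

**Remark 3.2 (Comparison with the earlier expansion).** For $d=1$, Proposition 3.4 of Winkler et al. (2024) has the form (5) with $\varphi^*$ replaced by

$$
\mathbb E\left[\frac{p_{t|0}(x+\delta|a)-p_{t|0}(x|a)}{\delta\,p_{t|0}(x|a)}\,\middle|\,x\right],
$$

and with a remainder stated as $o(S^{-1/2})$. That remainder should read $O(S^{-1/2})$. Indeed, take a point mass at $a$, fix $t$, and keep $x$ and $a$ bounded. By (5) and Lemma A.1(iii), the remainder is $2(1-z^2)/(\sigma^2\sqrt S)+o(S^{-1/2})$, where $z=(x-\rho a)/\sigma$.

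### 3.2 Connection to the continuous score in any dimension

By Tweedie's formula, $\nabla\log p_t^{\rm OU}$ has the same form as $\varphi^*$, with the Gaussian posterior in place of the Ehrenfest posterior. It remains to compare the two posterior means. Let $m_2=\mathbb E|X_0|^2$ and set

$$
\eta_t=\frac d{S^2\sigma^4}+\frac{\rho^2m_2}{S^2\sigma^2},\qquad\mathcal E=\frac d{S^2\varepsilon^2}+\frac{m_2}{S^2\varepsilon}+\frac{dT}{S^2}.
$$

**Theorem 3.3 (Dimension-free convergence of the reversed jump moments).** *There are universal constants $C_0$ and $C$ with the following property. Let $0<\varepsilon\le1$, $T>\varepsilon$ and $S\varepsilon\ge C_0$. For every $d$ and every $p_{\rm data}$ on $\Omega^d$,*

$$
\int_\varepsilon^T\mathbb E\big|\overleftarrow b(x,t)-\overleftarrow b^{\rm OU}(x,t)\big|^2\,\mathrm dt\le C\,\mathcal E,\tag{7}
$$

*and, for every $t\ge\varepsilon$,*

$$
\mathbb E\sum_{i=1}^d\big(\overleftarrow D_i(x,t)-2\big)^2\le C\eta_t.\tag{8}
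$$

*Proof.* See Appendix A.4.

If $m_2\le d$ and $T\le\varepsilon^{-2}$, then $\mathcal E\le3d/(S\varepsilon)^2$. The root mean square error per coordinate is then $O(1/(S\varepsilon))$, with no condition relating $S$ to $d$.

**Remark 3.4 (Pointwise convergence).** Fix $t$, and let $x$ and the data lie in $[-K,K]^d$. For large $S$, Lemma A.1(ii) shows that the two posteriors differ by a factor $e^{O(d/S)}$. Hence $\overleftarrow b_i=\overleftarrow b_i^{\rm OU}+O(d/S)$ by (5), and $\overleftarrow D_i=2+O(1/S)$ by (15) below. Here the constants depend on $t$ and $K$. Squaring and summing this pointwise drift bound gives $d^3/S^2$, whereas (7) is linear in $d$.

## 4 Computational aspects

Given a measurable $\varphi:\Omega^d\times[\varepsilon,T]\to\mathbb R^d$, Winkler et al. (2024) replace the probability ratio in (2) by $1\pm\delta\varphi_i$. To keep the rates positive, we apply the projection $\chi$ of $\mathbb R$ onto $[-\frac12,\frac12]$ and set

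$$
\widehat r_t(x\pm\delta e_i|x)=\big(1\pm\chi(\delta\varphi_i(x,t))\big)\,r(x|x\pm\delta e_i)\tag{9}
$$

whenever $x\pm\delta e_i\in\Omega^d$. The sampler starts at time $T$ from the stationary law $p_\infty$, a product of scaled binomial distributions. It runs backwards in continuous time, and we denote its marginals by $\widehat p_t$.

**Theorem 4.1 (Sampling with a score function).** *Under the assumptions of Theorem 3.3, and for either choice $\psi=\varphi^*$ or $\psi=\nabla\log p_t^{\rm OU}$,*

$$
\mathrm{KL}(p_\varepsilon|\widehat p_\varepsilon)\le dSe^{-2T}+C\int_\varepsilon^T\mathbb E|\varphi-\psi|^2\,\mathrm dt+C\,\mathcal E.
$$

*Proof.* See Appendix A.5.

For the first choice, the integral is the excess of the loss $\mathcal L_{\rm OU}$, integrated over $[\varepsilon,T]$. The second choice describes transfer from a continuous model. In particular, take data in $[-1,1]^d$, the exact OU score, $T=\frac32\log S$ and $C_0/S\le\varepsilon\le T^{-1/2}$. Then

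$$
\mathrm{KL}(p_\varepsilon|\widehat p_\varepsilon)\le\frac{Cd}{(S\varepsilon)^2}.\tag{10}
$$

**Remark 4.2 (Why the net flux matters).** Even for a point mass, the rates (9) have relative error of order $h^2$, by Lemma A.1(iii). Each coordinate jumps at a rate of order $S$, so comparing (9) directly with (2) gives only $d/(S\varepsilon)$. However, the leading errors in the two directions of an edge agree. They cancel in the net flux, and Lemma 2.3 then gives (10).

## 5 Examples and lower bounds

### 5.1 The jump moments

Two-point distributions and point masses attain the bounds of Theorem 3.3, including their dependence on the second moment.

**Proposition 5.1.** *Let $\varepsilon\le\frac14$, $S\varepsilon\ge C_0$ and $2\varepsilon\le T\le\varepsilon^{-2}$. For every $d$ and every $\alpha\in\Omega$, there is a product distribution on $\Omega^d\cap[\alpha-1,\alpha+1]^d$ for which the left side of (7) is at least $c\,\mathcal E$. For the point mass at $(\alpha,\dots,\alpha)$, the left side of (8) is at least $c\eta_t$ for all $t\in[\varepsilon,1]$.*

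*Proof.* See Appendix A.6.

### 5.2 The sampler

**Proposition 5.2.** *Let $\varepsilon\le\frac14$, $S\varepsilon\ge C_0$ and $T\ge2\varepsilon$. Let $p_{\rm data}$ be the point mass at $(\alpha,\dots,\alpha)$ with $\alpha\in\Omega\cap[-1,1]$, and run (9) with the exact OU score. Then, for some $t\in[\varepsilon,2\varepsilon]$,*

$$
\mathrm{KL}(p_t|\widehat p_t)\ge\frac{cd}{(S\varepsilon)^2},\qquad\mathrm{TV}(p_t,\widehat p_t)\ge1-\exp\Big(-\frac{cd}{(S\varepsilon)^2}\Big).
$$

*Proof.* See Appendix A.6.

In the setting of (10), transfer therefore succeeds for all data when $S\varepsilon\gg\sqrt d$. When $C_0\le S\varepsilon\ll\sqrt d$, it fails in total variation at some stopping time in $[\varepsilon,2\varepsilon]$, even for a single data point.

### 5.3 The time integral is necessary

At a fixed time, the worst-case drift error per coordinate does not tend to zero uniformly in $d$ as $S$ grows.

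**Proposition 5.3.** *For every $t>0$ there are $c_t>0$ and $S_t$ with the following property. For every $S\ge S_t$ and all sufficiently large $d$, some distribution on $\Omega^d\cap[-1,1]^d$ satisfies*

$$
\mathbb E\big|\overleftarrow b(x,t)-\overleftarrow b^{\rm OU}(x,t)\big|^2\ge c_t\,d.
$$

*Proof.* See Appendix A.6.

## 6 Conclusion

The drift of the time-reversed Ehrenfest process obeys the Gaussian Tweedie formula exactly. Its time-integrated distance from the reversed OU drift has a dimension-free bound per coordinate, and this bound is optimal. It yields a guarantee for sampling on the lattice with a continuous score.

Three limitations remain. We have not shown that the term $dT/S^2$ is necessary, which matters only when $T>\varepsilon^{-2}$. Theorem 4.1 concerns continuous-time simulation with early stopping and does not include the error of $\tau$-leaping. Finally, the error of a learned score is measured on Ehrenfest samples, since an $L^2$ bound under a continuous density says nothing about values on a lattice.

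## A Proofs and auxiliary results

### A.1 General jump processes

**Proof of Proposition 2.1.** Drop the index $t$. Put $v(x,y)=\check r(y|x)/r(x|y)$ and $J(x,y)=p(y)r(x|y)$. With sums over ordered pairs $x\sim y$, formula (2) and the master equation give

$$
\mathcal I=\sum J(x,y)\Big[\log\frac{p(y)}{p(x)v(x,y)}-1\Big]+\sum p(x)r(x|y)v(x,y),
$$

$$
H'=\sum J(x,y)\log\frac{p(x)q(y)}{q(x)p(y)}-\widetilde{\mathbb E}\sum_i\partial_t\log g(x_i|a_i).
$$

Adding the two,

$$
\mathcal I+H'=\sum J(x,y)\Big[-\log\frac{v(x,y)q(x)}{q(y)}-1\Big]+\sum p(x)r(x|y)v(x,y)-\widetilde{\mathbb E}\sum_i\partial_t\log g(x_i|a_i).
$$

By (3),

$$
\frac{v(x,y)q(x)}{q(y)}=\widetilde{\mathbb E}\big[\min\big(1,e^{1+\ell(y_i,x_i,a_i)}\big)\,\big|\,y\big].
$$

By Jensen's inequality, minus the logarithm of this quantity is at most $\widetilde{\mathbb E}[(-\ell(y_i,x_i,a_i)-1)_+\,|\,y]$. Insert this bound and exchange the names $x$ and $y$ in the first sum. The right side becomes $\widetilde{\mathbb E}\sum_iR(x_i,a_i)$. ∎

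**Proof of Lemma 2.3.** By (4), $p_t$ solves the master equation in reversed time with rates $\widetilde r_t$. Put $w=p_t(y)\widehat p_t(x)/(\widehat p_t(y)p_t(x))$. For almost every $t$,

$$
-\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t|\widehat p_t)=\sum_xp_t(x)\sum_{y\sim x}\big[\widetilde r_t(y|x)\log w-\widehat r_t(y|x)(w-1)\big].
$$

The supremum of the bracket over $w>0$ is $\Phi(\widetilde r_t,\widehat r_t)$. Integration gives the claim. ∎

### A.2 The exact jump moments

For $x,a\in\Omega$ we write $p(x|a)=p_{t|0}(x|a)$ and

$$
z=\frac{x-\rho a}\sigma,\qquad u_\pm=\frac{p(x\pm\delta|a)}{p(x|a)},\qquad\Lambda_\pm=r(x|x\pm\delta)u_\pm,\qquad D(x,a)=\delta^2(\Lambda_++\Lambda_-).
$$

We set $\Lambda_\pm=0$ if $x\pm\delta\notin\Omega$.

**Proof of Theorem 3.1.** First let $d=1$ and condition on $X_0=a$. Fix initial spins $\zeta^0$ with sum $\sqrt S\,a$. At time $t$, the configuration $\zeta$ has probability $\prod_j\frac12(1+\rho\zeta_j\zeta_j^0)$. Flipping spin $j$ multiplies this probability by

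$$
w_j=\frac{1-\rho\zeta_j\zeta_j^0}{1+\rho\zeta_j\zeta_j^0}=\frac{1+\rho^2-2\rho\zeta_j\zeta_j^0}{\sigma^2}.
$$

The rate $r(x|x\pm\delta)$ is half the number of spins equal to $\pm1$ in a configuration at $x\pm\delta$. Counting pairs of configurations that differ in one spin therefore gives

$$
\Lambda_\pm=\frac12\,\mathbb E\Big[\sum_{j:\,\zeta_j=\mp1}w_j\,\Big|\,x,a\Big].
$$

This also holds at the endpoints of $\Omega$, where one of the sums is empty. Since $\sum_j\zeta_j=\sqrt Sx$ and $\zeta_j^2=1$,

$$
\delta(\Lambda_+-\Lambda_-)=-\frac1{\sqrt S}\,\mathbb E\Big[\sum_j\zeta_jw_j\,\Big|\,x,a\Big]=\frac{2\rho a-(1+\rho^2)x}{\sigma^2}=x-\frac{2z}\sigma.\tag{11}
$$

Since $\sum_j\zeta_j\zeta^0_j=S-2N=S\rho-2(N-S\theta)$,

$$
D(x,a)=\frac2S\,\mathbb E\Big[\sum_jw_j\,\Big|\,x,a\Big]=2+2\rho h^2\,\mathbb E[N-S\theta\,|\,x,a].
$$

For general $d$ and general data, (2) shows that $\overleftarrow b_i$ and $\overleftarrow D_i$ are the conditional expectations, given $x$, of these expressions at $(x_i,a_i)$. The coordinates are independent given $X_0$, so the tower property yields (5) and (6). ∎

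### A.3 One-dimensional estimates

From here on, $h\le h_0$ for a sufficiently small universal $h_0$. The assumption $S\varepsilon\ge C_0$ ensures this for all $t\ge\varepsilon$. Let $\gamma$ be the standard normal density, and put

$$
\langle z\rangle=1+|z|,\qquad\xi=\frac x{\sqrt S},\qquad\beta=\frac{\rho a}{\sqrt S},\qquad\kappa=\kappa(a)=h^2+h|\beta|.
$$

Then $h^2\le\kappa\le2h$, $\delta\le h$, and $\mathbb E\sum_i\kappa(a_i)^2\le C\eta_t$. Direct substitution gives

$$
\xi=\beta+\tfrac12\sigma^2hz,\qquad\delta^2r(x\pm\delta|x)=1\mp\xi,\qquad\delta^2r(x|x\pm\delta)=1\pm\xi+\tfrac12\delta^2.\tag{12}
$$

In particular $h|\xi|\le\kappa\langle z\rangle$. Every rate between points of $\Omega$ is at most $2\delta^{-2}$. The endpoints of $\Omega$ satisfy $|z|\ge(1-\rho)\sqrt S/\sigma\ge1/h$, so every point of $\sqrt S+\delta\mathbb Z$ with $|z|\le1/h$ belongs to $\Omega$.

Call $x$ *central* (for $a$) if $|z|\le h^{-1/5}$. With the Hermite polynomials $\mathrm{He}_3=z^3-3z$ and $\mathrm{He}_4=z^4-6z^2+3$, let

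$$
P_a(z)=-\frac{\beta h}6\mathrm{He}_3(z)+\frac{(3\rho^2-1)h^2}{48}\mathrm{He}_4(z).
$$

**Lemma A.1 (Local expansion).** *Uniformly in $a\in\Omega$:*

1. *(i) $\mathbb E[z|a]=0$, $\mathbb E[z^2|a]=1$ and $\mathbb E[e^{|z|}|a]\le C$.*
2. *(ii) If $|z|\le2h^{-1/5}$, then $p(x|a)=h\gamma(z)\big(1+P_a(z)+O(h\kappa\langle z\rangle^8)\big)$.*
3. *(iii) If $x$ is central, then $u_\pm=1\mp hz+\frac12h^2(z^2-1)+O(h\kappa\langle z\rangle^8)$.*
4. *(iv) For all $x\in\Omega$, $D(x,a)\le6+2h|z|$.*

*Proof.* Given $a$, we have $z=-h\sum_j\zeta_j^0(B_j-\theta)$ with independent $B_j\sim\mathrm{Bernoulli}(\theta)$. The function $K(w)=\log(1+\theta(e^w-1))-\theta w$ is analytic and bounded by $C\sigma^2$ on $|w|\le\frac12$, because $\theta\le\sigma^2/2$. The Bernoulli cumulants and Cauchy's estimate give, for $|w|\le\frac14$,

$$
K(w)=\frac{\sigma^2}4\Big(\frac{w^2}2+\frac{\rho w^3}6+\frac{(3\rho^2-1)w^4}{48}+O(|w|^5)\Big).
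$$

Let $M(w)=\mathbb E[e^{wz}|a]$ and $Q(w)=-\beta hw^3/6+(3\rho^2-1)h^2w^4/48$. As $S\sigma^2/4=h^{-2}$,

$$
M(w)=\exp\big(w^2/2+Q(w)+O(h^3|w|^5)\big),\qquad|w|\le1/(4h).
$$

This proves (i). For $|w|\le3h^{-1/5}$, the last two terms in the exponent are $O(\kappa\langle w\rangle^4)=O(1)$. Hence

$$
M(w)=e^{w^2/2}\big(1+Q(w)+O(h\kappa\langle w\rangle^8)\big).
$$

Now fix $x$ with $|z|\le2h^{-1/5}$. Fourier inversion gives

$$
p(x|a)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}M(z+\mathrm iu)\,e^{-(z+\mathrm iu)z}\,\mathrm du.
$$

For $w=z+\mathrm iu$ we have $e^{w^2/2-wz}=e^{-(z^2+u^2)/2}$. Also $\int(z+\mathrm iu)^k\gamma(u)\,\mathrm du=\mathrm{He}_k(z)$. So the range $|u|\le h^{-1/5}$ contributes the expression in (ii).

On the remaining range, $|M(z+\mathrm iu)|/M(z)$ is a product of $S$ moduli of characteristic functions of tilted Bernoulli variables, evaluated at $\pm hu$. Each tilted variance is at least $e^{-h|z|}\sigma^2/4\ge\sigma^2/8$. A Bernoulli characteristic function with variance $v$ has squared modulus $1-2v(1-\cos hu)$. Therefore

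$$
\frac{|M(z+\mathrm iu)|}{M(z)}\le\exp\Big(-\frac{1-\cos hu}{2h^2}\Big)\le e^{-u^2/\pi^2}.
$$

Since $M(z)e^{-z^2}\le C\gamma(z)$, this range contributes $O(h^4\gamma(z))$. This proves (ii).

The bracket in (ii) is $1+O(h^{1/5})$, and $P_a(z\pm h)-P_a(z)=O(h\kappa\langle z\rangle^3)$. Thus $u_\pm=e^{\mp hz-h^2/2}\big(1+O(h\kappa\langle z\rangle^8)\big)$ at central points. Expanding the exponential gives (iii).

Finally, $p(\cdot|a)$ is a rescaled convolution of two binomial laws and hence log-concave. So $\Lambda_+\Lambda_-\le4\delta^{-4}$. By (11), $\delta^2|\Lambda_+-\Lambda_-|=2|\xi-hz|$. Now (iv) follows from $\Lambda_++\Lambda_-\le|\Lambda_+-\Lambda_-|+2\sqrt{\Lambda_+\Lambda_-}$. ∎

We record three consequences. By (i) and Gaussian decay, for every fixed $k$,

$$
\sum_{x:\,|z|\ge h^{-1/5}/2}\big(p(x|a)+h\gamma(z)e^{|z|}\big)\langle z\rangle^k\le C_kh^k.\tag{13}
$$

Poisson summation and Gaussian decay give

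$$
\sum_{x\in\Omega}h\gamma(z)z^m=\int\gamma(z)z^m\,\mathrm dz+O(h^5),\qquad m=0,1,2.\tag{14}
$$

By (12) and (iii), at central points,

$$
\begin{aligned}
D(x,a)&=2+\delta^2-2\xi hz+h^2(z^2-1)+O(h\kappa\langle z\rangle^8)\\
&=2-2\beta hz+\rho^2h^2(z^2-1)+O(h\kappa\langle z\rangle^8).
\end{aligned}\tag{15}
$$

### A.4 The comparison with the continuous score

We apply Section 2.1 with $g_t(x|a)=h\gamma(z)$. Then $q_t=\delta^dp_t^{\rm OU}$ on $\Omega^d$, and the surrogate posterior is the Gaussian posterior. The following lemma controls expectations under it without comparing the two posteriors pointwise.

**Lemma A.2 (Change of posterior).** *We have $|H(t)|\le C\eta_t$. Moreover, suppose that $f:\Omega^2\to\mathbb R$ satisfies, for some $A>0$ and all $x,a$,*

$$
|f(x,a)|\le A\min\big(\langle z\rangle^2,\kappa\langle z\rangle^4\big),\qquad\sum_xg(x|a)f(x,a)\le A\kappa^2.\tag{16}
$$

*Then $\widetilde{\mathbb E}\sum_if(x_i,a_i)\le CA\eta_t$.*

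*Proof.* Fix $a\in\Omega$. At central points, (1) and Lemma A.1(ii) give $\Phi(p,g)\le Cg\kappa^2\langle z\rangle^{16}$. Elsewhere we use $\Phi(p,g)\le g+p\log(1/g)$ and (13). Since $\sum_xg=1+O(h^4)$ by (14),

$$
\sum_xp(x|a)\log\frac{p(x|a)}{g(x|a)}\le C\kappa^2.
$$

The log-sum inequality now gives $H\le C\,\mathbb E\sum_i\kappa(a_i)^2\le C\min(\eta_t,d)$. In the other direction, $H\ge-\log\sum_xq_t(x)\ge-Cdh^4\ge-C\eta_t$.

Next, let $F$ satisfy $\sum_xg(x|a)e^{F(x,a)}\le1$ for every $a\in\Omega$. Jensen's inequality gives

$$
\widetilde{\mathbb E}\sum_iF(x_i,a_i)-H\le\log\sum_{x,a}p_{\rm data}(a)\prod_ig(x_i|a_i)e^{F(x_i,a_i)}\le0.\tag{17}
$$

The choice $F=z^2/4-C$ shows that $\widetilde{\mathbb E}\sum_iz_i^2\le Cd$. By (12), $\kappa^2\le C(h^4+h^2\xi^2+h^4z^2)$. Under $\widetilde{\mathbb E}$ the law of $x$ is $p_t$, so $\widetilde{\mathbb E}\sum_i\xi_i^2=(\rho^2m_2+d\sigma^2)/S$. Consequently,

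$$
\widetilde{\mathbb E}\sum_i\kappa(a_i)^2\le C\eta_t.\tag{18}
$$

Finally, put $f_0=f/(8A)$, so that $|f_0|\le(1+z^2)/4$. From $e^s\le1+s+s^2e^{|s|}$, (14) and (16),

$$
\sum_xg\,e^{f_0}\le1+C\kappa^2+C\kappa^2\sum_xh\langle z\rangle^8e^{-z^2/4}\le e^{C'\kappa^2}.
$$

Apply (17) to $F=f_0-C'\kappa^2$ and use (18). ∎

Besides $R$, we need the drift residual

$$
W(x,a)=\sum_{y\sim x}(y-x)\,r(x|y)\,e^{\ell(x,y,a)\wedge1}-x+\frac{2z}\sigma .
$$

**Lemma A.3 (Residuals).** *The functions $\sigma^2R$ and $\sigma^2W^2$ satisfy (16) with a universal $A$.*

*Proof.* We have

$$
\ell(x,x\pm\delta,a)=\mp hz-\frac{h^2}2,\qquad\sigma^2\partial_t\log g=\rho^2(z^2-1)-\frac{2\beta z}h,\qquad\sigma x=\frac{2\xi}h.
$$

Suppose first that $|z|\le1/(2h)$. Both neighbors of $x$ lie in $\Omega$ and $|\ell|\le1$, so the truncation is inactive. By (12),

$$
\sigma^2R=\frac2{h^2}\Big\{e^{-h^2/2}\big[(1+\tfrac12\delta^2)\cosh hz-\xi\sinh hz\big]-1\Big\}-\rho^2(z^2-1)+\frac{2\beta z}h,
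$$

$$
\sigma W=\frac2h\Big\{e^{-h^2/2}\big[\xi\cosh hz-(1+\tfrac12\delta^2)\sinh hz\big]-\xi+hz\Big\}.
$$

In the Taylor expansion of $\sigma^2R$, the leading terms add up to $\sigma^2z^2-2(\xi-\beta)z/h$, which is zero by (12). The leading terms of $\sigma W$ cancel as well. What remains is

$$
|\sigma^2R|\le C\big(h^2\langle z\rangle^4+h|\xi|\langle z\rangle^3\big),\qquad|\sigma W|\le C\big(h^2\langle z\rangle^3+h|\xi|\langle z\rangle^2\big).
$$

Using $h\langle z\rangle\le1$, $|\xi|\le1$ and $h|\xi|\le\kappa\langle z\rangle$, we obtain

$$
|\sigma^2R|\le C\min\big(\langle z\rangle^2,\kappa\langle z\rangle^4\big),\qquad|\sigma W|\le C\min\big(\langle z\rangle,\kappa\langle z\rangle^3\big).\tag{19}
$$

If $|z|>1/(2h)$, the truncation and $r\le2\delta^{-2}$ give

$$
|\sigma^2R|\le C\big(h^{-2}+|z|/h+z^2\big)\le Cz^2,\qquad|\sigma W|\le C/h+2|z|\le C|z|.
$$

Here $\kappa z^2\ge\frac14$, so (19) holds again. This proves the claim for $\sigma^2W^2$, and the first condition in (16) for $\sigma^2R$.

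For the second condition, consider the untruncated residual

$$
R^0=\sum_{y\sim x}\big[r(x|y)e^\ell-r(y|x)\big]-\partial_t\log g.
$$

In $\sum_xgR^0$ the jump terms cancel edge by edge. Hence $\sigma^2\sum_xgR^0=O(h^4)$ by (14). Also $\sigma^2|R-R^0|\le Ch^{-2}e^{|z|}\mathbf 1_{\{|z|>1/(2h)\}}$. By (13), $\sigma^2\sum_xgR=O(h^4)=O(\kappa^2)$. ∎

**Proof of Theorem 3.3.** We begin with the time integral of $\eta_t/\sigma^2$. With $\nu=\rho^2/\sigma^2$ we have $\sigma^{-2}=1+\nu$, $\nu'=-2\nu(1+\nu)$ and $S^2\eta_t=d(1+\nu)^2+m_2\nu$. Since $(1+\nu)^3\le1+3\nu(1+\nu)^2$, it follows that $\eta_t/\sigma^2\le d/S^2-\eta_t'$. As $1-e^{-2\varepsilon}\ge c\varepsilon$,

$$
\int_\varepsilon^T\frac{\eta_t}{\sigma^2}\,\mathrm dt\le\eta_\varepsilon+\frac{dT}{S^2}\le C\,\mathcal E.\tag{20}
$$

Proposition 2.1 and Lemmas A.2 and A.3 then yield

$$
\int_\varepsilon^T\mathcal I(t)\,\mathrm dt\le H(\varepsilon)-H(T)+C\int_\varepsilon^T\frac{\eta_t}{\sigma^2}\,\mathrm dt\le C\,\mathcal E.\tag{21}
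$$

Let $\check b$ be the first jump moment of $\check r$. Differentiating the Gaussian mixture gives $\partial_i\log p_t^{\rm OU}(x)=-\widetilde{\mathbb E}[z_i|x]/\sigma$. Hence $\check b_i-\overleftarrow b_i^{\rm OU}=\widetilde{\mathbb E}[W(x_i,a_i)|x]$. By Jensen's inequality and the same two lemmas,

$$
\mathbb E\big|\check b-\overleftarrow b^{\rm OU}\big|^2\le C\eta_t/\sigma^2.\tag{22}
$$

To compare $\check b$ with $\overleftarrow b$, consider a jump in coordinate $i$. Its rates satisfy $\delta^2\check r\le2e<6$ and $\delta^2\overleftarrow r\le\overleftarrow D_i$.

- If $\overleftarrow D_i\le6$, then (1) gives $\delta^2(\overleftarrow r-\check r)^2\le12\,\Phi(\overleftarrow r,\check r)$.
- If $\overleftarrow D_i>6$, then $\delta^2(\overleftarrow r-\check r)^2\le\delta^{-2}\overleftarrow D_i^{\,2}\le\delta^{-2}(\overleftarrow D_i-2)^6$.

The binomial variable $N_i$ has variance $h^{-2}\ge1$, so its sixth central moment is $O(h^{-6})$. By (6) and Jensen's inequality, $\mathbb E(\overleftarrow D_i-2)^6\le Ch^6$. Therefore

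$$
\mathbb E\big|\overleftarrow b-\check b\big|^2\le24\,\mathcal I(t)+Cd\,\delta^{-2}h^6\le24\,\mathcal I(t)+C\eta_t/\sigma^2.
$$

Together with (20)–(22), this proves (7).

For (8), use (15) at central points, and Lemma A.1(iv) with (13) elsewhere. This gives $\mathbb E[(D(x,a)-2)^2|a]\le C\kappa^2$. Since $\overleftarrow D_i=\mathbb E[D(x_i,a_i)|x]$, Jensen's inequality finishes the proof. ∎

### A.5 The sampler

**Proof of Theorem 4.1.** By (5) and (7), it suffices to treat $\psi=\varphi^*$. We construct rates that satisfy (4) and are close to (9).

*Step 1: one coordinate and one data point.* Fix $a\in\Omega$, and consider an edge from $x$ to $y=x+\delta$ with both endpoints central. Let $z$ refer to $x$. The linearized ratios on this edge are $1-hz$ and $1+h(z+h)$. Their net flux exceeds the true backward net flux by

$$
j=p(x|a)\Big[r(x|y)\big(1-hz-u_+\big)-r(y|x)\big(u_+(1+hz+h^2)-1\big)\Big].
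$$

By Lemma A.1(iii), the factors multiplying $r(x|y)$ and $r(y|x)$ both equal $-\frac12h^2(z^2-1)+O(h\kappa\langle z\rangle^8)$. By (12),

$$
\delta^2\big(r(x|y)-r(y|x)\big)=2\xi+\tfrac12\delta^2,\qquad\delta^2\big(r(x|y)+r(y|x)\big)\ge2.
$$

Since $h|\xi|\le\kappa\langle z\rangle$, we conclude that

$$
\omega:=\frac j{r(x|y)+r(y|x)}=O\big(p(x|a)\,h\kappa\langle z\rangle^8\big).
$$

Define

$$
\widetilde u(x,y,a)=1-hz-\frac\omega{p(x|a)},\qquad\widetilde u(y,x,a)=1+h(z+h)+\frac\omega{p(y|a)}.
$$

Both numbers are positive, since $h\kappa\langle z\rangle^8=O(h^{2/5})$ and $u_+\ge\frac12$. On every other edge, set $\widetilde u(x,y,a)=p(y|a)/p(x|a)$ in both directions. By construction, the rates $r(x|y)\widetilde u(x,y,a)$ satisfy (4) with $p(\cdot|a)$ in place of $p_t$.

We claim that

$$
\sum_x\sum_\pm p(x|a)\,r(x|x\pm\delta)\big(\widetilde u(x,x\pm\delta,a)-1\pm hz\big)^2\le C\delta^{-2}h^2\kappa^2=\frac{C\kappa^2}{\sigma^2}.\tag{23}
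$$

For the central edges this follows from the bound on $\omega$ and Lemma A.1(i). On any other edge, both endpoints have $|z|\ge h^{-1/5}/2$, and Lemma A.1(iv) gives

$$
p(x|a)\,r(x|x\pm\delta)\,u_\pm^2=p(x\pm\delta|a)\Lambda_\pm\le\delta^{-2}p(x\pm\delta|a)(6+2h|z|).
$$

By (13), these edges contribute $O(\delta^{-2}h^6)$. This proves (23).

*Step 2: averaging over the data.* For neighbors in $\Omega^d$ that differ in coordinate $i$, put

$$
\bar u(x,y)=\mathbb E[\widetilde u(x_i,y_i,a_i)|x],\qquad\widetilde r_t(y|x)=r(x|y)\,\bar u(x,y).
$$

These rates are bounded and measurable on $[\varepsilon,T]$. Multiplying the flux identity of Step 1 by $p_{\rm data}(a)\prod_{k\ne i}p(x_k|a_k)$ and summing over $a$ gives (4).

Let $y=x\pm\delta e_i$ and $\widehat u=1\pm\chi(\delta\varphi_i)\ge\frac12$. By (1), $\Phi(\widetilde r,\widehat r)\le2r(x|y)(\bar u-\widehat u)^2$. Since $\delta\varphi_i^*=-h\,\mathbb E[z_i|x]$,

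$$
\bar u-\widehat u=\mathbb E[\widetilde u-1\pm hz_i|x]\pm\big(\delta\varphi_i^*-\chi(\delta\varphi_i^*)\big)\pm\big(\chi(\delta\varphi_i^*)-\chi(\delta\varphi_i)\big).
$$

The first term is controlled by Jensen's inequality and (23). For the second, use $|s-\chi(s)|\le4|s|^3$ and $\mathbb E(\delta\varphi_i^*)^6\le Ch^6$. The third is at most $\delta|\varphi_i-\varphi_i^*|$ in absolute value. With $r\le2\delta^{-2}$, we obtain

$$
\sum_xp_t(x)\sum_{y\sim x}\Phi(\widetilde r_t,\widehat r_t)\le\frac{C\eta_t}{\sigma^2}+C\,\mathbb E|\varphi-\varphi^*|^2.
$$

*Step 3: initialization.* Given its initial value, each spin at time $T$ has KL divergence at most $e^{-2T}$ from the uniform law. Data processing and convexity give $\mathrm{KL}(p_T|p_\infty)\le dSe^{-2T}$. Lemma 2.3 and (20) complete the proof. ∎

### A.6 The lower bounds

**Proof of Proposition 5.1.** For product data the errors add over coordinates, so take $d=1$. We use the following fact. If a polynomial $\Pi$ of degree at most three has largest coefficient of modulus $m$, then for $h\le h_0$,

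$$
\sum_{x:\,|z|\le1}h\,\Pi(z)^2=\int_{-1}^1\Pi^2\,\mathrm dz+O(hm^2)\ge cm^2.\tag{24}
$$

By symmetry assume $\alpha\ge0$. Choose $\Delta\in\delta\mathbb Z\cap[\sqrt\varepsilon,2\sqrt\varepsilon]$, and let the data be uniform on $\{\alpha,\alpha-\Delta\}$. Fix $t\in[\varepsilon,2\varepsilon]$, and let $z,\beta,\kappa$ refer to $\alpha$. For the other data point, $z$ becomes $z+s$, where $s=\rho\Delta/\sigma\in[c,C]$, and $\beta$ becomes $\beta-\sigma^2hs/2$.

For $|z|\le1$, the Gaussian posterior log-odds of $\alpha$ equal $sz+s^2/2$ and are bounded. By Lemma A.1(ii), the Ehrenfest log-odds exceed them by $\Pi(z)+O(h\kappa)$, where

$$
\Pi(z)=P_\alpha(z)-P_{\alpha-\Delta}(z+s).
$$

This is a cubic polynomial with coefficients $O(\kappa)$. Its $z^3$ coefficient is $-\rho^2h^2s/6$, and its $z^2$ coefficient is $\beta hs/2+O(h^2)$. At least one of the two has modulus at least $c\kappa$.

By (5), $\overleftarrow b-\overleftarrow b^{\rm OU}$ is $2s/\sigma$ times the difference between the two posterior probabilities of $\alpha$. The logistic function has derivative bounded below on bounded sets, and $p_t(x)\ge ch$ for $|z|\le1$. So (24) gives

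$$
\mathbb E\big|\overleftarrow b-\overleftarrow b^{\rm OU}\big|^2\ge\frac{c\kappa^2}{\sigma^2}\ge\frac c\varepsilon\Big(\frac1{S^2\varepsilon^2}+\frac{\alpha^2}{S^2\varepsilon}\Big).
$$

Integrate over $[\varepsilon,2\varepsilon]$, and use $m_2\le2\alpha^2+2$ and $T\le\varepsilon^{-2}$. This proves the first claim.

For the point mass, apply (24) to the polynomial $-2\beta hz+\rho^2h^2(z^2-1)$ in (15). For $t\le1$ its largest coefficient has modulus at least $c\kappa$, and $\kappa^2\ge c\eta_t$. ∎

**Proof of Proposition 5.2.** Both $p_t$ and $\widehat p_t$ are product measures, so first take $d=1$. For $t\in[\varepsilon,2\varepsilon]$ we have $\kappa\le2h^2$ and $\lambda:=\sigma^2/\varepsilon\in[1,4]$. Let

$$
f(x,t)=e^{-(x-\rho\alpha)^2/(2\varepsilon)}=F(z),\qquad F(z)=e^{-\lambda z^2/2}.
$$

A birth-death generator with jump moments $b$ and $D$ acts as $b\nabla_\delta+\frac12D\Delta_\delta$, where $\nabla_\delta$ and $\Delta_\delta$ are the central first and second difference quotients. Let $\widehat L$ and $\overleftarrow L$ be the generators of the sampler and of the exact reversal. Then

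$$
-\frac{\mathrm d}{\mathrm dt}\sum_x(\widehat p_t-p_t)f=\sum_x(\widehat p_t-p_t)(\widehat Lf-\partial_tf)+\mathbb E(\widehat L-\overleftarrow L)f.
$$

The jump moments of the sampler satisfy $\widehat D\le6$ and $|\widehat b|\le C\langle z\rangle/\sigma$. Indeed, $\widehat b=x+(2+\delta^2)\chi(-hz)/\delta$ at interior points, and $|\widehat b|\le3/\delta\le3|z|/\sigma$ at the endpoints. Also $|\nabla_\delta f|\le C\varepsilon^{-1/2}e^{-cz^2}$ and $|\Delta_\delta f|+|\partial_tf|\le C/\varepsilon$. Hence $|\widehat Lf-\partial_tf|\le C/\varepsilon$ on $\Omega$. With $\tau=\max_{t\in[\varepsilon,2\varepsilon]}\mathrm{TV}(p_t,\widehat p_t)$, integration gives

$$
\Big|\int_\varepsilon^{2\varepsilon}\mathbb E(\widehat L-\overleftarrow L)f\,\mathrm dt\Big|\le C\tau.\tag{25}
$$

At central points the clamp is inactive and $\widehat D=2+\delta^2-2\xi hz$. By (11) and (15),

$$
\widehat b-\overleftarrow b=-\delta^2z/\sigma,\qquad\widehat D-\overleftarrow D=-h^2(z^2-1)+O(h^3\langle z\rangle^8).
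$$

At the other points $|(\widehat L-\overleftarrow L)f|\le C\langle z\rangle/\varepsilon$, and (13) applies. Lemma A.1(ii) and a Riemann sum give

$$
\mathbb E(\widehat L-\overleftarrow L)f=-\frac{h^2}{\sigma^2}\Big(\int\gamma(z)\big[\sigma^2zF'+\tfrac12(z^2-1)F''\big]\mathrm dz+O(h)\Big).
$$

By Gaussian integration by parts, the integral equals

$$
\int\gamma\big[\sigma^2F''+\tfrac12F''''\big]\mathrm dz=\frac\lambda{(1+\lambda)^{3/2}}\Big(\frac{3\lambda}{2(1+\lambda)}-\sigma^2\Big)\ge c,
$$

because $\lambda\in[1,4]$ and $\sigma^2\le1-e^{-1}<\frac34$. So (25) gives $\tau\ge c/(S\varepsilon)$.

Now take general $d$ and a time that attains $\tau$. Pinsker's inequality and additivity give $\mathrm{KL}\ge2d\tau^2$. The Hellinger affinity of each coordinate is at most $\sqrt{1-\tau^2}$, so $\mathrm{TV}\ge1-(1-\tau^2)^{d/2}$. ∎

**Proof of Proposition 5.3.** We choose a code that the Ehrenfest posterior decodes and the Gaussian posterior does not.

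*Step 1: a gap between two rates.* Take $\alpha\in\Omega\cap[\frac12,1]$. Let $A$ be a uniform sign, let $Y\sim p(\cdot|\alpha A)$, and let $I$ be their mutual information. For $S\ge S_t$, Lemma A.1(ii) gives $p(y|\pm\alpha)\ge c_t\delta$ when $|y|\le1$. Hence $I\le\log2-c_t'$, with $c'_t>0$ independent of $S$.

Put $\Psi(s)=\mathbb E\log\cosh(sY)$, and let $\Psi^*$ be its Legendre transform. Since $AY$ takes both signs, $0<\mathbb E[AY]=\rho\alpha<\mathbb E|Y|$. Thus $\Psi^*$ is continuous at $\rho\alpha$, and the supremum defining $\Psi^*(\rho\alpha)$ is attained.

The difference $I-(s\rho\alpha-\Psi(s))$ is the mean KL divergence between the posterior of $A$ and the law $e^{\pm sY}/(2\cosh sY)$. It vanishes only if the function

$$
L(y)=\tfrac12\log\frac{p(y|\alpha)}{p(y|-\alpha)}
$$

equals $sy$ on $\Omega$. Let $k=\alpha/\sqrt S\in(0,1)$ and $v=\log\frac{1+\rho}{1-\rho}$. The spin representation gives

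$$
L(\sqrt S)=\frac{Skv}2,\qquad\frac{p(\sqrt S-\delta|\pm\alpha)}{p(\sqrt S|\pm\alpha)}=S(\cosh v\mp k\sinh v).
$$

By strict concavity of $\tanh$ on $[0,\infty)$,

$$
L(\sqrt S)-L(\sqrt S-\delta)=\operatorname{artanh}(k\tanh v)<kv=\frac\delta{\sqrt S}L(\sqrt S).
$$

So $L$ is not linear, and $\Psi^*(\rho\alpha)<I$.

*Step 2: a random code.* Fix $R_0$ with $\Psi^*(\rho\alpha)<R_0<I$. Draw $n=\lceil e^{R_0d}\rceil$ independent uniform words $w^1,\dots,w^n\in\{-1,1\}^d$, and let $p_{\rm data}$ be the empirical law of the points $\alpha w^j$. By symmetry we may assume that $X_0=\alpha w^1$. Write $x=X_t$. The following statements hold with probability tending to one as $d\to\infty$.

(a) We have $w^1\cdot w^j\le(1-c''_t)d$ for all $j\ge2$, with $c_t''>0$ independent of $S$. This follows from a union bound over a small Hamming ball, since $R_0\le\log2-c_t'$.

(b) The Ehrenfest posterior gives index $1$ weight $1-o(1)$. To see this, divide all likelihoods by $\prod_i\mathbb P(Y=x_i)$. The ratio for index $1$ is $e^{d(I+o(1))}$ by the law of large numbers. The sum of the other ratios has conditional mean $n-1$, so Markov's inequality applies.

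(c) The Gaussian posterior gives index $1$ weight $o(1)$. Its weights are proportional to $\exp(\rho\alpha\,w^j\cdot x/\sigma^2)$, and $w^1\cdot x=d(\rho\alpha+o(1))$. Given $x$, the variables $w^j\cdot x$ with $j\ge2$ are independent. Their normalized log-moment generating function $d^{-1}\sum_i\log\cosh(sx_i)$ converges almost surely to the finite differentiable function $\Psi(s)$. Choose $u>0$ with $\Psi^*(\rho\alpha+2u)<R_0$. The Gärtner–Ellis lower bound (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives

$$
\liminf_{d\to\infty}\frac1d\log\mathbb P\big(w^2\cdot x>d(\rho\alpha+u)\,\big|\,x\big)\ge-\Psi^*(\rho\alpha+2u)>-R_0.
$$

So some index $j\ge2$ exceeds this level, and it outweighs index $1$ exponentially.

By (a)–(c),

$$
w^1\cdot\big(\mathbb E[a|x]-\widetilde{\mathbb E}[a|x]\big)\ge\alpha d\,(c_t''-o(1)).
$$

By the Cauchy–Schwarz inequality, (5) and $\alpha\ge\frac12$,

$$
\big|\overleftarrow b-\overleftarrow b^{\rm OU}\big|^2\ge\frac{\rho^2}{\sigma^4}\,(c_t''-o(1))^2\,d
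$$

with probability tending to one. Taking expectations, and choosing a code that achieves at least the average, proves the claim. ∎
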